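\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{defi}{\textbf{Definition}}
\newtheorem{thom}{\textbf{Theorem}}
\newtheorem{lema}{\textbf{Lemma}}
\newtheorem{rek}{\textbf{Remark}}

\newcommand{\goal}{\Omega_{\rm goal}}
\newcommand{\free}{\Omega_{\rm free}}
\newcommand{\onsite}{\mathcal{R}^{\rm onsite}}
\newcommand{\dESP}{d_{\rm ESP}}
\newcommand{\Mdef}{M_{\rm defeat}}
\newcommand{\Ecap}{\mathcal{E}_{\rm capture}}
\newcommand{\bp}{\bm{p}}
\newcommand{\be}{\bm{e}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bn}{\bm{n}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bs}{\bm{s}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{A Short Proof of the Pursuit Winning Guarantees for Reach-Avoid Games with Polygonal Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
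\maketitle

\begin{abstract}
Yan, Mi, Duan, Chen and Ji proposed the multiplayer onsite and close-to-goal (MOCG) strategy, with which faster pursuers defend a convex polygon among polygonal obstacles. Their main theorem states that the number of captured or matched evaders never decreases and is a lower bound on the number of defeated evaders. We give a short, self-contained proof for the strategy run in continuous time, with one necessary correction. The central step concerns pursuers who see the whole goal. Its original proof differentiates the solution of a convex program through the Karush--Kuhn--Tucker conditions. We replace this by one Gronwall inequality for the maximum over the goal of a strongly concave function. The onsite and goal-visible guarantees are obtained under their original hypotheses, including zero capture radius and zero safe distance. The correction concerns a pursuer who does not see the whole goal and first runs to an anchor point: the evader must be unable to reach the goal earlier than the pursuer reaches the anchor. For point capture this follows from the original hypothesis. In general it does not, and an example shows that the main theorem is false without it.
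\end{abstract}

\section{Introduction}

\emph{Problem motivation and description:} In a reach-avoid game, evaders try to enter a goal region and pursuers try to capture them first. Yan \emph{et al.} \cite{YMDCJ} studied this game for faster pursuers, a convex goal and polygonal obstacles. They gave three tests under which a coalition of pursuers defeats one evader, called \emph{onsite}, \emph{goal-visible} and \emph{non-goal-visible}. Their MOCG strategy repeatedly matches coalitions to evaders by means of these tests. The main theorem \cite[Theorem~5]{YMDCJ} says that the resulting count of captured or matched evaders is a guarantee which can only improve during the game. Its substance lies in the three subgame results \cite[Theorems~1, 2 and~4]{YMDCJ}, above all in the second. The purpose of this paper is to prove the whole chain from first principles by a simpler argument. Numbered references to \cite{YMDCJ} are to its arXiv version.

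\emph{Literature review:} Matching the outcomes of small subgames is an established approach to multiplayer games \cite{CZT,YDSZB}. The subgames are usually treated by the method of Isaacs \cite{Isaacs}, in which the pursuers run toward the point of the evasion region that is closest to the goal. The goal-visible theorem of \cite{YMDCJ} is proved along these lines. The proof takes the strict convexity of the evasion region from a curvature computation in \cite{YDSZB}. It differentiates the closest pair of points in time using the Karush--Kuhn--Tucker conditions, and refers to the proof of \cite[Theorem~3.1]{YDSZB} for the sign of the derivative. A second case deals with pursuers whose heading is restricted by obstacles.

Other proofs are available when there are no obstacles. Fu and Liu \cite{FL} verify the Hamilton--Jacobi--Isaacs equation. Ivanov and Koshkin \cite{IK} use Apollonius circles and supporting half-spaces to treat a discrete-time version of Isaacs' method, for positive capture radii and an evasion region disjoint from the goal. They also note that the closest point need not be a locally Lipschitz function of the state. Huang \emph{et al.} \cite{HLXD} and Zhao and Ji \cite{ZJ} keep the evasion region from expanding, by strategies that use the evader's current control. That information is not available in \cite{YMDCJ}.

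Several of our ingredients are known. The squared form of the inequalities defining the evasion region, and its concavity, appear in \cite[Lemma~1]{ZJ}; see also \cite{Liu}. The law of cosines and a Gronwall estimate are used in \cite[Lemma~2]{ZJ}, there for one fixed point at a time. Differentiating a maximum with the maximizer frozen is the device of Danskin \cite{Danskin}. The onsite strategy and its Lyapunov function are due to Dorothy \emph{et al.} \cite{DMSV}, whose short computation we repeat in order to be self-contained.

\emph{Contributions:} We do not track the distance between the evasion region and the goal. We track the evader's largest advantage over the points of the goal, and show that it cannot become positive. The results are as follows.
\begin{enumerate}
\item We prove the goal-visible theorem for every strategy that obeys two simple rules. The strategy of \cite{YMDCJ} obeys them for all choices of its polygons and closest points. The proof needs no multipliers, no derivative of an optimal point and no case distinction on the heading.
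\item We obtain obstacle avoidance in both the onsite and the goal-visible case from one fact: a pursuer that heads toward a convex set containing it stays in that set.
\item We deduce the non-goal-visible theorem and the main theorem, for feedback applied in continuous time and with one timing condition added to the non-goal-visible test. We show that both statements are false as printed. The condition is automatic when the capture radius is zero or is less than the distance from the anchor to the goal.
\end{enumerate}
The construction of particular polygons and the computational tests in \cite{YMDCJ} are not needed for the main theorem, and we do not revisit them.

\emph{Paper organization:} Section~\ref{sec:problem} fixes the model. Sections~\ref{sec:onsite}, \ref{sec:visible} and \ref{sec:nonvisible} treat the three subgames, and Section~\ref{sec:multi} proves the main theorem. Section~\ref{sec:example} contains the counterexample, and Section~\ref{sec:conclusion} concludes.

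\emph{Notation:} We write $\|\cdot\|$ for the Euclidean norm and $\conv$ for the convex hull. Time is denoted by $\tau$ and the starting time by $t$. A moving point $\bp$ \emph{heads toward} $\by$ if $\dot{\bp}=\lambda(\by-\bp)$ for some $\lambda\ge0$. A pursuer \emph{runs toward} $\by\ne\bp$ if it does so at full speed.

\section{Problem Statement}\label{sec:problem}

\subsection{The game with polygonal obstacles}

The free space $\free$ is a closed polygonal region $\Omega\subset\mathbb{R}^2$ from which finitely many open polygonal obstacles have been removed. A set is \emph{obstacle-free} if it lies in $\free$. Thus the exterior of $\Omega$ counts as an obstacle. If the players may leave $\Omega$, take $\Omega=\mathbb{R}^2$; the proofs are unchanged. The goal $\goal\subset\free$ is a compact convex polygon.

There are $N_p$ pursuers $P_i$ and $N_e$ evaders $E_j$. Each moves along a Lipschitz path subject to its own speed bound, which includes the piecewise smooth controls of \cite{YMDCJ}. Every pursuer is strictly faster than every evader. The pursuers observe all positions, but not the evaders' controls.

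Pursuer $P_i$ \emph{captures} the evader it is pursuing when the segment between them is obstacle-free and has length at most $r_i\ge0$. An evader \emph{arrives} if it is in $\goal$ at a time by which it has not been captured. So a capture at the moment of entry counts for the pursuers. An evader that never arrives is \emph{defeated}.

\subsection{Subgames against one evader}

A subgame involves a coalition $\{P_i\mid i\in c\}$, with positions $\bp_i$, and one evader, with position $\be$. We choose the unit of time so that
\[
\|\dot{\be}\|\le1,\qquad \dot{\bp}_i=\alpha_i\bu_i,\qquad \|\bu_i\|\le1,
\]
where $\alpha_i>1$ is the speed ratio. For a single pursuer we drop the index. Since $\bp_i=\be$ is a capture, we have $\bp_i\ne\be$ before capture.

A \emph{play} of a strategy is a trajectory, stopped at capture or earlier, in which the evader follows any admissible path and the pursuers obey the strategy at almost every time. We solve the pursuers' equations in the whole plane, so obstacle avoidance has to be proved. Existence of plays for discontinuous feedback is addressed in Remark~\ref{rek:existence}.

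\begin{defi}[Pursuit winning]\label{defi:win}
A strategy \emph{wins} from a state if, in every play from that state, of finite or infinite duration, the pursuers stay in $\free$ and the evader does not arrive.
\end{defi}

\section{Onsite pursuit winning}\label{sec:onsite}

This section treats a pursuer with no obstacle near it or the evader. We begin with two elementary facts that also serve in the next section.

\subsection{Two invariance lemmas}

\begin{lema}[Gronwall barrier]\label{lema:barrier}
Let $\phi$ be Lipschitz on $[t,T]$ with $\phi(t)\le0$, and let $C$ be a constant. If $\dot\phi\le C\phi$ at almost every time at which $\phi>0$, then $\phi(T)\le0$.
\end{lema}
\begin{proof}
Otherwise let $t_0$ be the last time with $\phi(t_0)\le0$. Then $\exp(-C\tau)\phi(\tau)$ is nonincreasing on $[t_0,T]$, which contradicts $\phi(T)>0$.
\end{proof}

\begin{lema}[Heading toward a convex set]\label{lema:convex}
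Let $K$ be compact and convex, and let $\bp$ be a Lipschitz path on $[t,T]$ with $\bp(t)\in K$. If at almost every time $\bp$ heads toward some point of $K$, then $\bp(T)\in K$.
\end{lema}
\begin{proof}
Let $\psi$ be an affine function with $\psi\le0$ on $K$. When $\bp$ heads toward $\by\in K$, the derivative of $\psi(\bp)$ is $\lambda(\psi(\by)-\psi(\bp))$, which is nonpositive if $\psi(\bp)>0$. By Lemma~\ref{lema:barrier}, $\psi(\bp(T))\le0$. So $\bp(T)$ lies in every half-plane that contains $K$, and hence in $K$.
\end{proof}

\subsection{Onsite winning region and strategy}

The Apollonius circle of the two players has center and radius
\[
\ba=\frac{\alpha^2\be-\bp}{\alpha^2-1},\qquad R=\frac{\alpha\|\be-\bp\|}{\alpha^2-1}.
\]
Fix $\delta>0$. Let $\mathbb{A}_\delta$ be the closed disk with center $\ba(t)$ and radius $\bar R=R(t)+\delta$, and let $\onsite=\conv(\{\bp(t)\}\cup\mathbb{A}_\delta)$. This is the union of a disk and a tangent triangle used in \cite{YMDCJ}. Put
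\[
\bn=\frac{\be-\bp}{\|\be-\bp\|},\qquad m=\bar R-R,\qquad \bw=\ba-\ba(t).
\]
The \emph{onsite strategy} \cite{DMSV} is $\bu=\bz/\|\bz\|$ with $\bz=\alpha m\bn+\bw$.

\begin{thom}[Onsite pursuit winning]\label{thom:onsite}
If $\onsite$ is obstacle-free and $\mathbb{A}_\delta\cap\goal=\emptyset$, then the onsite strategy wins. The evader is captured in $\mathbb{A}_\delta$ by time $t+4\bar R\ln(\bar R/\delta)$.
\end{thom}
\begin{proof}
Following \cite{DMSV}, let $W=m^2-\|\bw\|^2$ and $\bz'=m\bn+\alpha\bw$, so that $\|\bz\|^2-\|\bz'\|^2=(\alpha^2-1)W$. Initially $m=\delta$ and $\bw=\bm{0}$. As long as $m>\|\bw\|$, we have $\bz\ne\bm{0}$, the feedback is smooth, and $\|\bz\|,\|\bz'\|\le2\alpha\bar R$. Therefore
\[
\dot W=\frac{2\alpha(\bz^\top\bu-\bz'^\top\dot{\be})}{\alpha^2-1}
\ge\frac{2\alpha W}{\|\bz\|+\|\bz'\|}\ge\frac{W}{2\bar R}.
\]
Hence $W\ge\delta^2\exp((\tau-t)/(2\bar R))$, and $m>\|\bw\|$ persists until capture. Since $W\le\bar R^2$, capture occurs by the stated time.

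The evader stays in $\mathbb{A}_\delta$, and thus outside $\goal$, because $\|\be-\ba(t)\|\le R/\alpha+\|\bw\|<\bar R$. For the pursuer, let $\by=\ba+(R/m)\bw$. Since $\ba-\bp=\alpha R\bn$,
\[
\by-\bp=\frac{R}{m}\,\bz,\qquad \|\by-\ba(t)\|=\frac{\bar R}{m}\|\bw\|<\bar R.
\]
So the pursuer always heads toward a point of $\mathbb{A}_\delta$. By Lemma~\ref{lema:convex} it stays in the obstacle-free set $\onsite$.
\end{proof}

\section{Close-to-goal pursuit winning I: \\ Goal-visible case}\label{sec:visible}

This section contains the main argument. It applies to a coalition of any size.

\subsection{Safe distance and goal margin}

We first recall the objects used in \cite{YMDCJ}.

\begin{defi}[Goal visibility]
A point $\bx$ is \emph{goal-visible} if $\conv(\{\bx\}\cup\goal)$ is obstacle-free. A \emph{convex goal-covering polygon (GCP)} for $\bx$ is an obstacle-free convex polygon that contains $\bx$ and $\goal$.
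\end{defi}

\begin{defi}[Safe distance]
The closed \emph{evasion region} is
\[
\mathbb{E}=\{\bx\mid\|\bx-\bp_i\|\ge\alpha_i\|\bx-\be\|+r_i\text{ for all }i\in c\}.
\]
The \emph{safe distance} $\varrho$ is $-\infty$ if some point of $\mathbb{E}\cap\goal$ satisfies all these inequalities strictly or is interior to $\goal$. Otherwise it is the distance between $\mathbb{E}$ and $\goal$, taken as $+\infty$ if $\mathbb{E}$ is empty.
\end{defi}

Our proof uses the following quantity in place of $\varrho$.

\begin{defi}[Goal margin]
For $i\in c$ let
\[
g_i(\bx)=\|\bx-\bp_i\|^2-(\alpha_i\|\bx-\be\|+r_i)^2,
\]
and let $g=\min_{i\in c}g_i$. The \emph{goal margin} of the state is
\[
\Phi=\max_{\bx\in\goal}g(\bx).
\]
\end{defi}

By definition, $\mathbb{E}=\{g\ge0\}$, and $\varrho\ge0$ implies $\Phi\le0$. Also, every $\by\in\mathbb{E}$ satisfies $\|\by-\bp_i\|\ge\|\by-\be\|$, so that
\begin{equation}\label{eq:far}
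\|\by-\bp_i\|\ge\tfrac12\|\bp_i-\be\|.
\end{equation}

\begin{lema}[Strong concavity]\label{lema:concave}
Let $\mu=\min_{i\in c}(\alpha_i^2-1)$. For all $\bx,\by\in\goal$,
\[
\frac{\mu}{4}\|\bx-\by\|^2\le\Phi-\frac{g(\bx)+g(\by)}{2}.
\]
In particular, $g$ has a unique maximizer $\bx^\star$ on $\goal$.
\end{lema}
\begin{proof}
Up to an affine function of $\bx$, $g_i(\bx)$ equals $-(\alpha_i^2-1)\|\bx\|^2-2\alpha_ir_i\|\bx-\be\|$. So each $g_i+\mu\|\cdot\|^2$ is concave, and so is their minimum $g+\mu\|\cdot\|^2$. Apply this at the midpoint of $\bx$ and $\by$, where $g\le\Phi$.
\end{proof}

\subsection{Goal-visible winning region and strategy}

We only need to know what the pursuers would do at the states that they must avoid.

\begin{defi}[Guarding strategy]
A strategy is \emph{guarding} if every pursuer $P_i$ of the coalition obeys two rules:
\begin{itemize}
\item[(G1)] if $\bp_i$ is not goal-visible, $P_i$ heads toward a point of $\goal$;
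\item[(G2)] if $\Phi>0$, $P_i$ runs toward a point of $\mathbb{E}\cap\goal$.
\end{itemize}
\end{defi}

One guarding strategy is
\begin{equation}\label{eq:ustar}
\bu_i=\frac{\bx^\star-\bp_i}{\max\{\|\bx^\star-\bp_i\|,\|\bx^\star-\be\|\}}.
\end{equation}
It always heads toward $\bx^\star\in\goal$. If $\Phi>0$, then $\bx^\star\in\mathbb{E}$ and $\bu_i$ is a unit vector.

The strategy of \cite[Theorem~2]{YMDCJ}, which we call the \emph{GCP strategy}, is as follows. Choose a closest pair $(\bx_I,\bx_G)\in\mathbb{E}\times\goal$ and a convex GCP for each $\bp_i$. Among the directions from $\bp_i$ into its polygon, $P_i$ takes the one nearest to the direction of $\bx_I-\bp_i$, at full speed. This prescribes nothing if $\bp_i$ is not goal-visible or $\mathbb{E}$ is empty, and there we complete it by \eqref{eq:ustar}. The completion does not affect a play in which the original prescription is followed throughout.

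The GCP strategy is guarding, however the choices are made. Rule (G1) concerns only the completion. If $\Phi>0$, then $\mathbb{E}$ meets $\goal$, so $\bx_I=\bx_G\in\mathbb{E}\cap\goal$. This point lies in every GCP, so $P_i$ runs toward it, which is (G2).

\begin{thom}[Goal-visible pursuit winning]\label{thom:visible}
Suppose that at time $t$ every $\bp_i$, $i\in c$, is goal-visible and $\Phi\le0$; the latter holds if $\varrho\ge0$. Then every guarding strategy, and in particular the GCP strategy, keeps the pursuers goal-visible and wins.
\end{thom}

The idea is that running toward a point $\bx$ with $g_i(\bx)>0$ stops $g_i(\bx)$ from growing. All points allowed by (G2) are within $O(\sqrt\Phi)$ of $\bx^\star$, and an aiming error costs only its square.

\begin{proof}
Consider a play on an interval $[t,T]$.

\emph{Visibility.} The goal-visible points form a closed set, because $\free$ is closed. If $\bp_i(T)$ is not goal-visible, let $t_0$ be the last time at which $\bp_i$ is. The set $K=\conv(\{\bp_i(t_0)\}\cup\goal)$ is convex, obstacle-free and contains $\goal$, so all its points are goal-visible. But (G1) and Lemma~\ref{lema:convex} on $[t_0,T]$ give $\bp_i(T)\in K$, a contradiction. As $T$ is arbitrary, the pursuers stay goal-visible, and in particular in $\free$.

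\emph{Margin.} Suppose that the evader arrives at time $T$. Then there is no capture on $[t,T]$, so $\|\bp_i-\be\|\ge\varepsilon$ there for some $\varepsilon>0$ and all $i$. The values $g_i(\bx)$ are Lipschitz in time, uniformly in $\bx\in\goal$, so $\Phi$ is Lipschitz. Take a time $\tau>t$ at which $\Phi>0$, at which $\Phi$ and all $\bp_i$ are differentiable, and at which (G2) is obeyed. Freeze $\bx=\bx^\star(\tau)$. Since $\Phi\ge g(\bx)$ at all times, with equality at $\tau$, we have for small $h>0$
\[
\Phi(\tau)-\Phi(\tau-h)\le\max_{i\in c}\big[\,g_i(\bx)|_{\tau}-g_i(\bx)|_{\tau-h}\,\big].
\]
The term $\|\bx-\bp_i\|^2$ has derivative $-2\alpha_i(\bx-\bp_i)^\top\bu_i$ at $\tau$. The quantity $b_i=\alpha_i\|\bx-\be\|+r_i$ is $\alpha_i$-Lipschitz in time, and $b_i<\|\bx-\bp_i\|$ at $\tau$ because $g_i(\bx)\ge\Phi>0$. Thus
\[
b_i(\tau-h)^2-b_i(\tau)^2\le2\alpha_ih\|\bx-\bp_i(\tau)\|+\alpha_i^2h^2.
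\]
Dividing by $h$ and letting $h\downarrow0$, we obtain
\begin{equation}\label{eq:envelope}
\dot\Phi\le\max_{i\in c}\,2\alpha_i\big(\|\bx-\bp_i\|-(\bx-\bp_i)^\top\bu_i\big).
\end{equation}
By (G2), $\bu_i=(\by-\bp_i)/\|\by-\bp_i\|$ for some $\by\in\goal$ with $g(\by)\ge0$. The law of cosines, then Lemma~\ref{lema:concave} and \eqref{eq:far}, give
\begin{align}
&\|\bx-\bp_i\|-(\bx-\bp_i)^\top\bu_i\nonumber\\
&\quad=\frac{\|\bx-\by\|^2-(\|\bx-\bp_i\|-\|\by-\bp_i\|)^2}{2\|\by-\bp_i\|}\le\frac{4\Phi}{\mu\varepsilon}.\label{eq:aim}
\end{align}
So $\dot\Phi\le C\Phi$ with $C=8\max_i\alpha_i/(\mu\varepsilon)$, at almost every time at which $\Phi>0$. By Lemma~\ref{lema:barrier}, $\Phi(T)\le0$.

\emph{Capture.} At time $T$ we have $\be\in\goal$, so $g(\be)\le\Phi\le0$. This says that $\|\be-\bp_i\|\le r_i$ for some $i$. Since $\bp_i$ is goal-visible, the segment from $\bp_i$ to $\be$ is obstacle-free. So the evader is captured at time $T$, a contradiction.
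\end{proof}

\begin{rek}[Existence of plays]\label{rek:existence}
The maximizer $\bx^\star$ is unique and $\goal$ is compact, so $\bx^\star$ depends continuously on the state. Hence \eqref{eq:ustar} is continuous before capture, and by Peano's theorem it has a play against every path of the evader.

The GCP strategy can be discontinuous, and \cite{YMDCJ} takes its trajectories for granted. As usual, one may allow as a control any convex combination of limits of the feedback at nearby times and states. Such generalized plays exist, because a differential inclusion with a bounded, upper semicontinuous right side having nonempty compact convex values has a solution through every initial point \cite[\S7]{Filippov}. The proof above applies to them too. Indeed, (G1) and (G2) apply on open sets of states, and by compactness of $\goal$ they are preserved under limits. The velocities allowed by (G1) form a convex cone, and (G2) enters only through the bound \eqref{eq:aim}, whose left side is affine in $\bu_i$.
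\end{rek}

\section{Close-to-goal pursuit winning II: \\ Non-goal-visible case}\label{sec:nonvisible}

A pursuer that does not see the whole goal first runs to a goal-visible obstacle vertex $\bs$, called the \emph{anchor}. Let $\dESP$ denote the length of a Euclidean shortest path in $\free$. The run takes time $\ell=\dESP(\bp(t),\bs)/\alpha$.

\begin{defi}[Anchored safe distance]
Let $\varrho(\bs,\bar{\bx})$ be the safe distance when the pursuer is at $\bs$ and the evader is at $\bar{\bx}$. The \emph{anchored safe distance} is
\[
\varrho_A=\inf\{\varrho(\bs,\bar{\bx})\mid\dESP(\be(t),\bar{\bx})\le\ell\}.
\]
\end{defi}

This is the meaning given to $\varrho_A$ in \cite[Remark~9]{YMDCJ}. The program in \cite[Definition~13]{YMDCJ} has to be read with this sign convention, since otherwise its value is never negative.

\begin{thom}[Non-goal-visible pursuit winning]\label{thom:nonvisible}
Suppose that at time $t$ there is an anchor $\bs$ such that
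\begin{itemize}
\item[(a)] $\varrho_A\ge0$;
\item[(b)] $\dESP(\be(t),\by)\ge\ell$ for all $\by\in\goal$.
\end{itemize}
Then the pursuer wins by running to $\bs$ along a shortest path and then using the GCP strategy, or any other guarding strategy. Condition (b) follows from (a) if $r=0$, or if the distance from $\bs$ to $\goal$ exceeds $r$.
\end{thom}
\begin{proof}
By (b), the evader is outside $\goal$ before time $t+\ell$. At that time the pursuer is at the goal-visible point $\bs$, and $\varrho\ge0$ by (a). Theorem~\ref{thom:visible} applies from then on.

For the last claim, suppose that $\dESP(\be(t),\by)<\ell$ for some $\by\in\goal$. Moving $\by$ slightly within $\goal$, we may assume $\by\ne\bs$. In either of the two cases, $\|\by-\bs\|>r$. With the pursuer at $\bs$ and the evader at $\by$ we then have $g(\by)>0$. So $\varrho(\bs,\by)=-\infty$ and (a) fails.
\end{proof}

\begin{rek}[The added condition]
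Condition (b) is absent from \cite[Theorem~4]{YMDCJ}, although a version restricted to the vertices of $\goal$ appears in \cite[Lemma~8]{YMDCJ}. Section~\ref{sec:example} shows that it cannot be dropped.
\end{rek}

\section{Multiplayer Pursuit Strategy}\label{sec:multi}

The MOCG strategy \cite[Algorithm~1]{YMDCJ} maintains a set $\Ecap$ of captured evaders and a matching $\Mdef$, both initially empty. A \emph{matching} is a set of pairs, each formed by a coalition and an evader, in which no player occurs twice. At each decision time $t_k=k\Delta$, where $\Delta>0$, the strategy proceeds as follows.

\begin{enumerate}
\item It tests the remaining evaders against single pursuers by the hypotheses of Theorems~\ref{thom:onsite}, \ref{thom:visible} and \ref{thom:nonvisible}, and against pairs of pursuers by those of Theorem~\ref{thom:visible}.
\item It computes a largest matching among the pairs that pass a test. If this matching is larger than $\Mdef$, it replaces $\Mdef$.
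\item Until $t_{k+1}$, every pair in $\Mdef$ follows one of the three strategies in continuous time. The pair either starts the strategy of a test passed at $t_k$ or, if it was already matched, continues the strategy it has been following.
\item The other pursuers receive tasks from three further matchings. These play no role here, and we allow any admissible motion.
\item Captured evaders are added to $\Ecap$. Evaders that are captured or arrive are removed from the game, and their pairs are removed from $\Mdef$.
\end{enumerate}

Let $L_k=|\Ecap|+|\Mdef|$, evaluated after step 2 at time $t_k$.

\begin{thom}[Nondecreasing lower bound on defeated evaders]\label{thom:main}
Let the pursuers use the MOCG strategy, with condition (b) included in the non-goal-visible test. Whatever the evaders do, $L_0\le L_1\le\cdots$, and for every $k$ at least $L_k$ evaders are defeated.
\end{thom}
\begin{proof}
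The coalitions in $\Mdef$ are disjoint, so their strategies can be followed simultaneously. Each strategy was started at a state that passed its test, and has been followed since. By Theorems~\ref{thom:onsite}, \ref{thom:visible} and \ref{thom:nonvisible}, no evader arrives while it is matched. So step 5 removes a pair from $\Mdef$ only when it adds the evader to $\Ecap$. Step 2 can only increase $|\Mdef|$. Hence $L_k$ is nondecreasing.

At any decision time the captured, matched and arrived evaders form disjoint sets. So for every $k'\ge k$, at most $N_e-L_{k'}\le N_e-L_k$ evaders have arrived by time $t_{k'}$. Letting $k'\to\infty$ shows that at least $L_k$ evaders never arrive.
\end{proof}

\section{A Counterexample without the Timing Condition}\label{sec:example}

Let $\Omega=[-100,100]^2$ and $\goal=[0,1]^2$, with the single obstacle $(-3,-2)\times(-1,2)$. There is one pursuer, with $\alpha=2$ and $r=4$, and one evader. They start at
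\[
\bp=(-50,\tfrac12),\qquad\be=(2,\tfrac12).
\]
The obstacle hides both the evader and the goal from the pursuer, so the onsite and goal-visible tests fail.

The obstacle vertex $\bs=(-2,2)$ is goal-visible, and all of $\goal$ lies within distance $\sqrt{13}$ of it. When the pursuer is at $\bs$, every point of the evasion region is at distance at least $r=4$ from $\bs$, wherever the evader is. Hence $\varrho_A\ge4-\sqrt{13}>0$. The test of \cite[Theorem~4]{YMDCJ} is passed, and the algorithm as printed reports $L_0=1$.

However, the evader can run to $(1,\frac12)\in\goal$ in one unit of time, during which the players stay at distance at least $49$. It arrives whatever the pursuer does. So \cite[Theorems~4 and~5]{YMDCJ} are false without an additional hypothesis such as (b).

\section{Conclusion}\label{sec:conclusion}

We proved the guarantee of the MOCG strategy in continuous time, with the timing condition (b) added to its non-goal-visible test. The goal-visible case, on which the result mainly depends, reduces to the two estimates \eqref{eq:envelope} and \eqref{eq:aim}. They show that the goal margin cannot become positive, whatever the pursuers do while it is nonpositive. This is why the restriction of their headings by obstacles needs no separate analysis.

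\end{document}
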